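# A square-root electrode threshold for power-law avalanches in fully connected networks of stochastic spiking neurons with fixed gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrode arrays record few neurons and still show power-law avalanches, whereas subsampled critical models tend to show exponential or log-normal tails. Brochini *et al.* conjectured that slight supercriticality could resolve this paradox. We determine how far the idea can go in their fully connected, leak-free network with a linear saturating firing function and a fixed gain within 10% of the critical value. We record $M$ of the $N$ neurons in bins of $b$ steps and cut avalanches at empty bins.

First we prove a lower bound. If the median avalanche size is bounded, a power law reaching a large size $s\le e^{\sqrt N}$ requires $bM\gtrsim\sqrt{N\log s}$, whatever the gain. Then we show that supercriticality attains this bound for $b=1$ and $s\le\sqrt N/\log N$, up to an arbitrarily slowly growing factor. When $b=1$ and $\sqrt N\ll M\ll N$, a relative gain excess of $M/4N$ gives size exponent $3/2$, with a logarithmic correction. When also $M^2/N\gg\log(N/M)$, this power law stops at size about $N/M$, and the supercritical bump survives beyond it. For $b=1$ and $M$ of order $\sqrt N$, the critical network has a log-normal tail.

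> *We can only see a short distance ahead, but we can see plenty there that needs to be done.* Alan Turing (1950) [1].

## Introduction

Beggs and Plenz [2] found neuronal avalanches with size exponent $\tau_S=3/2$, the value for a critical branching process. An array, however, sees a very small part of the network. When critical models are observed in the same way, their power laws are often lost [3], and exponential or log-normal distributions appear instead [4].

Brochini *et al.* [5] called this the *Subsampling Paradox*. They studied networks of Galves–Löcherbach neurons [6] whose gains settle slightly above the critical value. They conjectured that such a state, which has a bump of large avalanches under full sampling, might look like a pure power law under subsampling. The question was left for later work.

Several aspects of subsampling have been clarified since; see [7] for a review. Levina and Priesemann [8] showed that a power-law tail is preserved if each true avalanche is kept in one piece, and observed numerically that short bins break this condition. Sampling and binning were studied further in [9,10]. The closest work is by Carvalho *et al.* [11]. They simulated subsampled networks of these neurons and reproduced experimental exponents in a narrow, slightly supercritical range. We know of no theorem on the number of electrodes such a network needs, or on whether supercriticality can produce the exponent $3/2$.

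Two existing ideas enter our analysis. A Poisson process with a slowly varying rate can produce approximate power-law avalanches [12,13]. Also, the activity is a discrete relative of the stochastic logistic epidemic, whose stationary profile and $\sqrt N$ critical scale are well studied [14,15].

In this work, first we prove a lower bound on the number of electrodes that is uniform in the gain and the bin width. Second, we find the exact avalanche law at and above the threshold for short bins. It contains every size exponent between $1$ and $2$. Such exponents are impossible in the far tail of any single stationary recording with a finite firing rate, because its mean avalanche size is finite. They can hold only over a range that grows with the network, and our third result determines that range for $b=1$.

## The Model

We use the network in which the static avalanches of [5] were simulated. It has $N$ neurons, synaptic weights $W/N$, no memory of past potentials ($\mu=0$, which we call leak-free), and firing function $\Phi(V)=\min(1,\Gamma V)$. The gain is fixed, with

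$$\sigma=\Gamma W=1+\varepsilon,\qquad |\varepsilon|\le 1/10 .$$

This covers the stationary gains $1.0001\,\Gamma_{\mathsf C}$ to $1.01\,\Gamma_{\mathsf C}$ discussed in [5].

Let $X_i[t]\in\{0,1\}$ indicate a spike, and put $Z_t=\sum_iX_i[t]$ and $n^+=\max(n,1)$. A neuron that fired at time $t$ is refractory at $t+1$. Every other neuron fires independently with probability

$$\varphi_t=\min(1,\sigma Z_t^+/N).$$

Thus a silent network is restarted by one unrecorded external spike. The silent state can be reached from every state, so there is a unique stationary law. It is symmetric in the neurons, and $P$ and $E$ always refer to it.

The array records neurons $1,\dots,M$, and $Y_t$ is the number of them that fire at time $t$. Bin $j$ consists of the steps $jb+1,\dots,(j+1)b$ and contains $B_j$ recorded spikes. An *avalanche* is a maximal run of nonempty bins. Its duration $D$ counts its bins and its size $S$ counts its recorded spikes.

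Let $\mathcal A=\{B_0=0,\ B_1>0\}$ be the event that an avalanche starts in bin $1$, and let $R=P(\mathcal A)$. The complementary cumulative distributions in an infinitely long recording are

$$C_S(s)=P(S\ge s\mid\mathcal A),\qquad C_D(d)=P(D\ge d\mid\mathcal A).$$

Three combinations of the parameters will appear:

$$q=\frac{bM}{N},\qquad \kappa=q^2N=\frac{(bM)^2}{N},\qquad \eta=bq .$$

The variable $x_t=qZ_t$ is the activity in units of recorded spikes per bin. Logarithms are natural.

## Results

All proofs are given in Methods.

### A lower bound for every gain

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $N$, $M$, $b$ and $|\varepsilon|\le1/10$. If $m$ is the median avalanche size, then*

$$C_S(s)\le\exp\left(-\frac{c\,(\log s)^2}{1+\kappa}\right)\qquad\text{whenever}\quad C(1+\kappa+\log m)\le\log s\le\sqrt N .$$

*Moreover, along any sequence with $\kappa\to0$ in which $m$ or $bM\max(\varepsilon,0)$ is bounded, $\limsup_N C_S(s)$ decays exponentially in $s$.*

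In particular, if $C_S(s)\ge s^{-p}$ at a size $s\le e^{\sqrt N}$, then

$$\log s\le C(1+p)\left(1+\frac{(bM)^2}{N}+\log m\right).\tag{1}$$

For bounded $m$ and $p$, a power law therefore spans $O(1+\kappa)$ decades. The second statement applies to a fixed array, a fixed bin and a fixed gain such as $1.01\,\Gamma_{\mathsf C}$. In that setting the tail becomes exponential as $N\to\infty$, and the conjectured mechanism fails.

### Log-normal tails and power laws: the case with short bins

Now let $N\to\infty$ with

$$\eta\to0,\qquad \kappa\to\kappa_\infty\in(0,\infty],\qquad a_N=\frac{2\varepsilon}{q}\to a\in[0,1).\tag{2}$$

Put $\alpha=1-a$, and read $1/\infty$ as $0$.

**Theorem 2.** *Under (2), the pair $(D,S)$ converges in law to the following pair $(D_\infty,S_\infty)$. Draw $x>0$ with density proportional to*

$$\frac{1-e^{-x}}{x}\,\exp\left(-\alpha x-\frac{x^2}{\kappa_\infty}\right).\tag{3}$$

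*Then take the duration and size of an avalanche in a sequence of independent Poisson$(x)$ bins.*

*(i) If $\kappa_\infty<\infty$, both $\log P(S_\infty\ge s)$ and $\log P(D_\infty\ge s)$ are asymptotic to $-(\log s)^2/\kappa_\infty$.*

*(ii) If $\kappa_\infty=\infty$, then*

$$P(S_\infty\ge s)\sim\frac{c_\alpha}{s^{\alpha}(\log s)^{a}},\qquad P(D_\infty\ge d)\sim\frac{c_\alpha}{d^{\alpha}\log d},\qquad c_\alpha=\frac{\int_0^\infty u^{\alpha-1}e^{-u}\,du}{\log(1+1/\alpha)} .$$

In case (ii) the apparent exponents are

$$\tau_S=\tau_D=2-\lim\frac{2\varepsilon N}{bM}.$$

For $\varepsilon=bM/4N$ the size tail is $(\sqrt\pi/\log3)\,(s\log s)^{-1/2}$.

The mechanism is as follows. The network spends time at level $x$ in proportion to $x^{-1}e^{ax-x^2/\kappa}$. At that level a bin is empty with probability $e^{-x}$, so an avalanche lasts about $e^x$ bins. Supercriticality supplies the factor $e^{ax}$, which is a power of the duration. Refractoriness supplies the factor $e^{-x^2/\kappa}$, which is log-normal in the duration.

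### The range of the power law: the case with $b=1$

Theorem 2 takes $N\to\infty$ before $s\to\infty$. We now let them grow together.

**Theorem 3.** *Let $b=1$, $M/\sqrt N\to\infty$, $M/N\to0$ and $2\varepsilon N/M\to a\in(0,1)$. For every sequence of integers $s\to\infty$ with $\log s=o(M^2/N)$, both $C_S(s)$ and $C_D(s)$ equal*

$$\min(s,\,N/M)^{-(1-a)+o(1)} .$$

This shows that (1) is sharp. Let $s\to\infty$ with $s\le\sqrt N/\log N$. Take $M\sim\omega\sqrt{N\log s}$, where $\omega\to\infty$ as slowly as desired, and take $\varepsilon=M/4N$. The median is bounded by Theorem 2, and the exponent $3/2$ holds up to size $s$ by Theorem 3.

For example, let $M\sim\sqrt N\log N$ and $\varepsilon=M/4N$. Then $C_S(s)=s^{-1/2+o(1)}$ for $1\ll s\le\sqrt N/\log N$. From there up to any fixed power of $N$, it stays at $N^{-1/4+o(1)}$. This plateau is the supercritical bump.

## Discussion

**The Subsampling Paradox:** For fixed gains and $b=1$, the mechanism conjectured in [5] can work when the array is much larger than $\sqrt N$. With $O(\sqrt N)$ electrodes and a bounded median size, it cannot give a growing number of decades. The exponential and log-normal tails reported in simulations both occur in this model, below and at the threshold respectively.

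**The price of the exponent $3/2$:** The gain excess must match the sampling fraction, so the same network shows different exponents to different arrays. The size and duration exponents also coincide. Hence the pair $(3/2,2)$ of the fully sampled critical network is not recovered in regime (2).

**Wide bins:** Theorem 1 involves the product $bM$. A small array can escape it by using bins much wider than $\sqrt N/M$, which is consistent with the recovery of power laws by wide bins in [8].

**Directions for future research:** We have frozen the gains. Dynamic gains also oscillate [16], and our theorems do not cover that effect, nor $\mu>0$. We have used infinitely long recordings and have not bounded the recording time needed. The constants in Theorem 1 are not optimized.

## Methods

**Conventions:** The hypotheses of each theorem allow us to assume that $N$ is large. Constants $c,C$ may change from line to line. They are absolute until the end of the proof of Theorem 1. Let $\mathcal F_t$ be the history up to time $t$, and put

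$$\pi_0=P(Z_0=0),\qquad h=bM\max(\varepsilon,0),\qquad \bar B=EB_1=Ex_0 .$$

We write $Qf(n)=E[f(Z_1)\mid Z_0=n]$. Stationarity gives $E[(Qf-f)(Z_0)]=0$ for every $f$.

Given $Z_t=n$, the variable $Z_{t+1}$ is binomial with mean $\bar z\le\sigma n^+(1-n/N)$, with equality if $\sigma n\le N$. In particular $\bar z\le0.275N$. The binomial generating function and Hoeffding's inequality [17] give

$$E[e^{uZ_{t+1}}\mid Z_t=n]\le e^{(e^u-1)\bar z},\qquad P(Z_{t+1}>0.4N\mid\mathcal F_t)\le e^{-N/32}.\tag{4}$$

Since $EZ_0\ge\sigma\pi_0$, we have $1\le EZ_0^+\le3EZ_0$ and $\bar B\ge q/3$. By symmetry, the conditional mean of $Y_t$ given the whole path of $Z$ is $MZ_t/N$.

**High activity is rare:**

**Lemma 1.** *If $x\ge48(h+\sqrt\kappa)$, then $E[x_0;\,x_0\ge x]\le C\bar Be^{-cx^2/\kappa}$. Hence $Ex_0^2\le C(h+\sqrt\kappa)\bar B$.*

*Proof.* Put $z=x/q$. We may assume $z\le N$. Let $\theta=z/48N$ and $n_0=4\theta N=z/12$. Then $\varepsilon\le\theta\le1/48$ and $\theta n_0\ge4$. The function $H(v)=e^{\theta v}-\theta v$ is increasing and convex for $v\ge0$.

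Let $u=(1+\theta)n^+(1-n/N)\ge\bar z$ and $v=(1+\theta)u$. By (4),

$$QH(n)\le e^{(\theta+\theta^2)\bar z}-\theta\bar z\le e^{(\theta+\theta^2)u}-\theta u=H(v)+\theta^2u .$$

For $n\ge n_0$ we have $u\le v\le ne^{-n/2N}\le n-n^2/3N$. Convexity gives

$$QH(n)-H(n)\le-\frac{\theta n^2}{3N}\left(e^{2\theta n/3}-1\right)+\theta^2n\le-\theta^2ne^{2\theta n/3},$$

where we used $n/N\ge4\theta$ and $e^{2\theta n/3}\ge7$. For $n<n_0$ we have $v\le(1+3\theta)n^+$. Since $H(1)-H(0)\le\theta^2$, this gives $QH(n)-H(n)\le C\theta^2n^+e^{2\theta n_0}$.

Stationarity now yields $E[Z_0e^{2\theta Z_0/3};Z_0\ge n_0]\le Ce^{2\theta n_0}EZ_0$. Therefore $E[Z_0;Z_0\ge z]\le Ce^{-\theta z/2}EZ_0$, and $\theta z/2=x^2/96\kappa$. Integrating in $x$ gives the second claim. ∎

**Low activity is rare in the supercritical network:**

**Lemma 2.** *Let $\varepsilon>0$, $y=\varepsilon^2N\ge1$, $G(n)=e^{-\varepsilon n}$ and $J=[\varepsilon N/16,\,0.4N]$.*

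*(a) For $n\le\varepsilon N/4$ we have $QG(n)\le G(n)e^{-\varepsilon^2n^+/6}$. For $\varepsilon N/4<n\le0.4N$ we have $QG(n)\le G(n)+C\varepsilon e^{-y/8}$.*

*(b) $E[Z_0;\,Z_0\notin J]\le Ce^{-y/20}EZ_0$.*

*(c) Started in $J$, the chain leaves $[\varepsilon N/32,\,0.4N]$ within $T$ steps with probability at most $C(1+\varepsilon T)e^{-y/32}$.*

*Proof.* (a) For $n\le0.4N$, (4) gives $QG(n)\le\exp[-\varepsilon(1+0.45\varepsilon)n^+(1-n/N)]$. This implies the first bound. In the second range,

$$QG(n)-G(n)\le\frac{\varepsilon n^2}{N}e^{-0.6\varepsilon n}\le\varepsilon(\varepsilon n)^2e^{-0.6\varepsilon n}\le C\varepsilon e^{-y/8}.$$

(b) For $n\le\varepsilon N/16$, part (a) gives $G(n)-QG(n)\ge(\varepsilon^2n/6)e^{-y/15}$. By stationarity, Markov's inequality and (4),

$$\frac{\varepsilon^2}{6}e^{-y/15}\,E[Z_0;Z_0\le\varepsilon N/16]\le C\varepsilon e^{-y/8}\,\frac{4EZ_0}{\varepsilon N}+e^{-N/32}.$$

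Also $E[Z_0;Z_0>0.4N]\le Ne^{-N/32}$. The claim follows because $1\le y\le N/100$.

(c) Until the exit, $G(Z_t)-C\varepsilon e^{-y/8}t$ is a supermartingale. A downward exit thus has probability at most $e^{y/32}(e^{-y/16}+C\varepsilon Te^{-y/8})$. An upward exit has probability at most $Te^{-N/32}\le C\varepsilon Te^{-y/32}$. ∎

**Calm bins end avalanches:** Fix $x>0$ and $0<\psi\le1/2$. Put $\Lambda_j=M\sum_t\varphi_{t-1}$, with the sum over the steps $t$ of bin $j$. Call the bin *calm* if $\Lambda_j\le x$ and $\varphi_{t-1}\le\psi$ for all its steps. Let $\nu=bM\,E[\varphi_0;\varphi_0\le\psi]$.

**Lemma 3.** *(a) $P(B_j>0,\ \text{bin }j\text{ is calm}\mid\mathcal F_{jb})\le1-e^{-(1+\psi)x}$.*

*(b) For $d\ge1$,*

$$P(\mathcal A,\ S\ge s,\ \text{bins }1,\dots,d+1\text{ are calm})\le\nu\left[\exp\left(-de^{-(1+\psi)x}\right)+e^{1+2dx-s}\right].$$

*Proof.* (a) Whether step $t$ breaks calmness is known at time $t-1$. Take the indicator that the array has been silent so far in the bin, and divide it by the product of the probabilities $P(Y_t=0\mid\mathcal F_{t-1})$. Stop just before calmness is broken, or at the end of the bin. This is a martingale of mean one. It is bounded by $e^{(1+\psi)x}$, since $1-\varphi\ge e^{-(1+\psi)\varphi}$ for $\varphi\le\psi$. Its final value vanishes if the bin is calm and nonempty, which proves (a).

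(b) Either $B_1,\dots,B_{d+1}$ are all positive, or $B_1+\dots+B_d\ge s$. Bin $1$ is calm and nonempty with probability at most $\nu$, so (a) handles the first case.

For the second case, let $i\le M$ and let $t$ be a step of bin $1$. Given $\mathcal F_{t-1}$, the variable

$$X_i[t]\,\exp\sum_{u=t}^{(d+1)b}(Y_u-2M\varphi_{u-1})$$

has mean at most $e\varphi_{t-1}$. If $(i,t)$ is an earliest recorded spike of bin $1$, then on the event considered $\varphi_{t-1}\le\psi$ and this variable is at least $e^{s-2dx}$. Apply Markov's inequality and sum over $(i,t)$. ∎

**Proof of Theorem 1:** Both parts of the theorem imply $\kappa\le\sqrt N$. Put $K=1+\kappa+h$, so that $K\le CN^{3/4}$ and $q\le1$. We use Lemma 3 with $\psi=1/2$ and $x\ge C_1K$, where $C_1$ is a large constant. Then $\nu\le4\bar B$.

The quantity $\Lambda_j$ is at most an average of $b$ variables $\sigma qZ_t^+$. Convexity and Lemma 1 give

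$$\tfrac x2\,P(\Lambda_j>x)\le E\max\left(\sigma qZ_0^+-\tfrac x2,\,0\right)\le C\bar Be^{-cx^2/\kappa}.$$

Moreover $\varphi_t>1/2$ forces $Z_t>0.4N$, and $b\le3N\bar B$. Hence

$$P(\text{bin }j\text{ is not calm})\le\bar B\,w(x),\qquad w(x)=C\left(e^{-cx^2/\kappa}+e^{-N/40}\right).\tag{5}$$

*Step 1: the rate of avalanches.* Write $B_1$ as its compensator, which is at most $\Lambda_1$, plus a martingale term of variance at most $\bar B$. Lemma 1 gives $EB_1^2\le2\bar B+2E\Lambda_1^2\le CK\bar B$. By Cauchy–Schwarz, $P(B_1>0)\ge c\bar B/K$.

Stationarity gives $P(B_j>0,B_{j+1}=0)=R$. Together with Lemma 3(a) and (5), this yields

$$P(B_1>0)-dR\le P(B_1,\dots,B_{d+1}>0)\le P(B_1>0)\exp(-de^{-2x})+d\bar B\,w(x).$$

Take $x=C_1K$ and $d=\lceil2e^{2x}\rceil$. For $C_1$ large and then $N$ large, the right side is at most $P(B_1>0)/2$. Therefore

$$R\ge\bar Be^{-CK}.\tag{6}$$

Combining Lemma 3(b), (5) and (6), we get for all $x\ge C_1K$ and $d\ge1$

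$$C_S(s)\le e^{CK}\left[\exp(-de^{-2x})+e^{2dx-s}+d\,w(x)\right].\tag{7}$$

*Step 2: a large gain forces a large median.* Suppose $h\ge C_2(1+\kappa)$, where $C_2$ is a large constant. Then $K\le2h$ and $y=\varepsilon^2N=h^2/\kappa\ge C_2h$. Let $\mathcal G$ be the event that $Z_b\le0.4N$ and that $Z_t\in[\varepsilon N/32,\,0.4N]$ for $2b\le t\le(d+2)b$.

By symmetry and Lemma 2(b), the expected number of recorded spikes in bin $1$ at times when $Z_t\notin J$ is at most $C\bar Be^{-y/20}$. At each other recorded spike of bin $1$ we apply Lemma 2(c). Finally, $P(Z_b>0.4N)\le C\bar Be^{-y/32}$ by (4). Since $\varepsilon b\le h$, we obtain

$$P(B_1>0,\ \mathcal G^c)\le C\bar B\,d\,h\,e^{-y/32}\le CRd\,e^{-h}.$$

The last inequality follows from (6) when $C_2$ is large.

On $\mathcal G$, all firing probabilities in bins $2,\dots,d+1$ are at least $\varepsilon/32$. Fix such a bin $j$. If $b\ge2$ and the bin is empty, no recorded neuron is refractory in its last $b-1$ steps. Hence

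$$P(\mathcal A,\mathcal G,B_j=0)\le R(1-\varepsilon/32)^{(b-1)M}\le Re^{-h/64}.$$

If $b=1$, we similarly have $P(\mathcal A,\mathcal G,B_j=0,B_{j-1}\le3M/4)\le Re^{-h/128}$. On $\mathcal G$, the count $B_{j-1}$ is drawn from a binomial law with at most $M$ trials and parameter at most $0.44$. So $P(\mathcal A,\mathcal G,B_{j-1}>3M/4)\le CRe^{-cM}$. For $j=2$ this uses the fact that a binomial conditioned to be positive is stochastically at most one plus the same binomial. Here $M=h/\varepsilon\ge10h$.

Summing over $j$ gives $P(D\le d\mid\mathcal A)\le Cde^{-ch}$. Since $D\le S$, the choice $d=m$ gives $h\le C(1+\log m)$. Whether or not $h\ge C_2(1+\kappa)$, we conclude that

$$K\le C(1+\kappa+\log m).\tag{8}$$

*Step 3: conclusion.* Put $\ell=\log s$, and use (7) with $x=\ell/8$ and $d=\lceil\sqrt s\rceil$. By (8) and the hypothesis on $s$, this choice is allowed and $e^{CK}\le s$. Since $N\ge\ell^2$,

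$$C_S(s)\le Cs^2\left[e^{-s^{1/4}}+e^{-c\ell^2/\kappa}+e^{-\ell^2/40}\right].$$

The prefactor is absorbed because $\ell^2/(1+\kappa)$ is at least a large multiple of $\ell$.

For the second statement, $K$ is bounded. Fix $x=C_1\sup K$, so that $w(x)\to0$, and take $d=\lfloor s/4x\rfloor$ in (7). ∎

**The stationary activity:** From now on we assume (2). Constants may depend on the sequence and on fixed auxiliary parameters. We have $q\to0$, $bM\to\infty$, $\kappa\ge c$ and $h\le\kappa$. Put $U(x)=a_Nx-x^2/\kappa$. Part (c) below uses the generator form of Stein's method [18].

**Lemma 4.** *Fix $\theta>a$.*

*(a) $E[x_0e^{-\theta x_0}]\le C\pi_0$.*

*(b) $P(x_0\ge x)\le C\pi_0e^{-cx^2/\kappa}$ for $x\ge C\kappa$.*

*(c) Uniformly over $C^2$ functions on $[0,\infty)$ with $|f|,|f'|,|f''|\le e^{-\theta x}$,*

$$E[x_0f(x_0)]=2\pi_0\left(\int_0^\infty f(x)e^{U(x)}\,dx+O(q)\right).$$

*Proof.* (a) Let $v=1-e^{-\theta q}$. Since $\theta>a$, we have $\sigma v\le\theta q-cq^2$. For $n\ge1$ and $x=qn$,

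$$E[e^{-\theta x_1}\mid Z_0=n]\ge(1-\sigma vn/N)^{N-n}\ge e^{-\sigma vn}\ge e^{-\theta x}(1+cqx).$$

For $n=0$ the left side is at least $1-\sigma\theta q$. Stationarity gives (a).

(b) Lemma 1 and (a) give $\bar B\le2E[x_0;x_0\le C\kappa]\le e^{C'\kappa}\pi_0$. Insert this into Lemma 1.

(c) Define

$$g(x)=e^{-U(x)}\int_x^\infty fe^{U},\qquad H(x)=-\int_x^\infty g .$$

Then $g'+U'g=-f$ and $|g(x)|\le Ce^{-\theta x}$. Choose $a<\theta_3<\theta_2<\theta_1<\theta$. Differentiating the equation for $g$ shows that $H$ and its first four derivatives are $O(e^{-\theta_1x})$.

Fix a small $\delta>0$. Condition on $x_0=x=qn$ with $1\le n\le\delta N$, and let $\Delta=x_1-x$. Since $n/N=qx/\kappa$, the binomial moments show that each of

$$E\Delta-\tfrac12qxU'(x),\qquad E\Delta^2-qx,\qquad E\Delta^3,\qquad (E\Delta^8)^{1/2}$$

is $O(q^2x(1+x)^7)$. By (4), $(Ee^{-2\theta_1x_1})^{1/2}\le e^{-\theta_2x}$ if $\delta$ is small. Expand $H$ to third order. The remainder is at most $C\Delta^4(e^{-\theta_1x}+e^{-\theta_1x_1})$, so Cauchy–Schwarz gives

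$$E[H(x_1)-H(x)]=-\tfrac12qxf(x)+O(q^2xe^{-\theta_3x}).$$

For $n=0$ the expected increment is $qg(0)+O(q^2)$. By (b), the states $n>\delta N$ have total probability at most $C\pi_0e^{-c\delta^2N}=O(q^2\pi_0)$. Averaging over the stationary law and using (a) for the error term gives

$$0=q\pi_0g(0)-\tfrac12qE[x_0f(x_0)]+O(q^2\pi_0).$$

This is (c). ∎

**The activity changes slowly:**

**Lemma 5.** *Let $0<\gamma\le1/2$, $n\ge2$ and $T(|\varepsilon|+2n/N)\le\gamma/4$. Then*

$$P\left(\max_{t\le T}|Z_t-n|>\gamma n\ \Big|\ Z_0=n\right)\le2e^{-\gamma^2n/32T}.$$

*Proof.* Until the exit, the drifts sum to at most $3\gamma n/8$ in absolute value. The martingale increments are centered binomials whose uncentered means are at most $2n$. Their moment generating functions are therefore at most $e^{2nu^2}$ for $|u|\le1$. Apply the exponential maximal inequality at level $\gamma n/2$ with $u=\pm\gamma/8T$. ∎

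We deduce that, for every fixed $0<\beta<\alpha$ and all $L\ge1$,

$$P(B_0=0,\ x_0\ge L)\le C\pi_0\left(e^{-\beta L}+e^{-c\kappa/\eta}\right).\tag{9}$$

Indeed, let $1\le x=qn\le\kappa/\sqrt\eta$ and fix a small $\gamma$. Lemma 5 applies with $T=b$, and its bound is at most $2e^{-x}$ because $n/b=x/\eta$. With $\varphi^-=\sigma(1-\gamma)n/N$, we get

$$P(B_0=0\mid\mathcal F_0)\le e^{-\varphi^-(bM-Y_0)}+2e^{-x}.$$

Given $Z_0=n$, the variable $Y_0$ is hypergeometric with mean $x/b$. Its exponential moments are at most the binomial ones [17]. Since $\varphi^-\le2\sqrt\eta$, this gives $E[e^{\varphi^-Y_0}\mid Z_0=n]=e^{o(x)}$.

Hence $P(B_0=0\mid Z_0=n)\le Ce^{-\theta'x}$ for any fixed $\theta'<1$. Now (9) follows from Lemma 4(a), with Lemma 4(b) covering $x_0>\kappa/\sqrt\eta$.

**Proof of Theorem 2:** We split according to whether $x_0<\delta$, $\delta\le x_0\le L$ or $x_0>L$. The last range is controlled by (9).

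For the first range, iterate $E[Z_{t+1};x_0<\delta]\le\sigma E[Z_t;x_0<\delta]+\sigma\pi_0$ up to time $2b$. Since $b\varepsilon\to0$, symmetry and Lemma 4(c) give

$$P(B_1>0,\ x_0<\delta)\le C\left(E[x_0;x_0<\delta]+\eta\pi_0\right)\le C\pi_0(\delta+o(1)).$$

In the middle range, fix $d$ and condition on $x_0=x$. Generate the dynamics by letting a non-refractory neuron fire when an independent uniform variable is below $\varphi_{t-1}$. Call a uniform of a recorded neuron a *mark* if it is below $x/bM$. The numbers of marks in different bins are independent and converge to Poisson$(x)$.

By Lemma 5, with probability tending to one all firing probabilities in bins $0,\dots,d+1$ lie in $(1\pm2\gamma)x/bM$. Marks and recorded spikes can then differ in two ways. A uniform may fall in that interval, which has probability $O(\gamma)$. Or a marked neuron may be refractory, which has probability $O(1/bM)$. Since $\gamma$ is arbitrary, $(B_0,\dots,B_{d+1})$ converges to independent Poisson$(x)$ variables, uniformly for $x\in[\delta,L]$.

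By Lemma 4(c), the law of $x_0$ divided by $2\pi_0$ converges on $[\delta,L]$ to $x^{-1}e^{ax-x^2/\kappa_\infty}dx$. Letting $\delta\to0$ and $L\to\infty$, we find

$$\frac{R}{2\pi_0}\longrightarrow\int_0^\infty e^{-x}(1-e^{-x})\,e^{ax-x^2/\kappa_\infty}\,\frac{dx}{x}.\tag{10}$$

The same argument applies to $\mathcal A\cap\{D=d,S=s\}$, with its Poisson probability in place of $e^{-x}(1-e^{-x})$. This proves the convergence and formula (3).

It remains to compute the tails. Given $x$, we have $P(D_\infty\ge d\mid x)=(1-e^{-x})^{d-1}$. The size is a sum of $D_\infty$ independent Poisson$(x)$ variables conditioned to be positive.

Put $\ell=\log s$, fix a small $\xi>0$, and let $d_\pm=(1\pm3\xi)s/\ell$. By Chernoff bounds, the following implications hold outside events of probability $e^{-cs}$:

- if $x\le(1+\xi)\ell$, then $S_\infty\ge s$ implies $D_\infty\ge d_-$;
- if $x\ge(1-\xi)\ell$, then $D_\infty\ge d_+$ implies $S_\infty\ge s$.

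For $x<(1-\xi)\ell$ we also have $P(D_\infty\ge d_-\mid x)\le\exp(-cs^\xi/\ell)$, which is negligible.

In case (i), both tails are therefore at most the mass that (3) gives to $x\ge(1-\xi)\ell$, plus negligible terms. They are at least a constant times the mass of $[\ell,\ell+1]$. Letting $\xi\to0$ proves (i).

In case (ii), the integral in (10) equals $\log(1+1/\alpha)$. The substitution $u=de^{-x}$ gives

$$\int_0^\infty e^{-\alpha x}(1-e^{-x})^d\,\frac{dx}x\sim\frac{d^{-\alpha}}{\log d}\int_0^\infty u^{\alpha-1}e^{-u}\,du .$$

Here the range $x<\frac12\log d$ contributes $O(e^{-c\sqrt d})$, and dominated convergence applies to the rest. This is the duration tail.

The mass of $x>(1+\xi)\ell$ is $O(s^{-\alpha(1+\xi)})$. Up to negligible terms, $P(S_\infty\ge s)$ thus lies between $P(D_\infty\ge d_+)$ and $P(D_\infty\ge d_-)$. Letting $\xi\to0$ gives the size tail. ∎

**Proof of Theorem 3:** Here $q=\eta=M/N$ and $B_j=Y_{j+1}$. By (10), $R$ is of order $\pi_0$. Put $s'=\min(s,1/q)$ and $\ell=\log s'$, so that $\ell\to\infty$ and $\ell=o(\kappa)$. Since $D\le S$, it suffices to bound $C_S(s')$ from above and $C_D(s)$ from below.

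*Upper bound.* Fix a small $\xi>0$. Put $L=(1-\xi)\ell$, $L'=(1-\xi/2)\ell$, $d=\lfloor(s')^{1-\xi/4}\rfloor$ and $T=d+2$. We split $\mathcal A\cap\{S\ge s'\}$ into three parts.

The part with $x_0\ge L$ has probability at most $C\pi_0(s')^{-\beta(1-\xi)}$, by (9).

In the second part, $x_0<L$ but $x_t>L'$ for some $t\le T$. Until that happens, the drift of $Z$ is at most $\varepsilon Z+\sigma\le\ell$ per step. Since $qT\le Cq^{\xi/4}$, the total drift is $o(\ell/q)$, while $Z$ must rise by $\xi\ell/2q$. The martingale estimate in Lemma 5 bounds the conditional probability by $\exp(-cq^{-\xi/4})$. Lemma 4(a) gives $P(x_0<L)\le C\pi_0e^\ell/q\le C\pi_0/q^2$. This part therefore has probability $o(q\pi_0)=o(\pi_0/s')$.

In the third part, bins $1,\dots,d+1$ are calm with $x=\sigma L'$ and $\psi=\sigma L'/M\to0$. Lemma 4(a) gives $\nu\le C\pi_0s'$. Also $de^{-(1+\psi)x}=(s')^{\xi/4-o(1)}$ and $dx=o(s')$. By Lemma 3(b), this part has probability $o(\pi_0/s')$.

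Divide by $R$, and let $\xi\to0$ and $\beta\to\alpha$.

*Lower bound.* Fix $0<\gamma\le1/10$ and put $L=(1+5\gamma)\ell$. Apply Lemma 4(c), with $\theta=a+1/2$, to a smooth bump supported in $[L,L+1]$. The main term is $e^{(a-o(1))L}$ because $L=o(\kappa)$. The error $O(qe^{\theta L})$ is smaller because $q\le e^{-\ell}$. Hence

$$P(L\le x_0\le L+1)\ge\pi_0e^{(a-o(1))L}.$$

From any such state, $Y_1=0$ has probability at least $(1-\varphi_0)^M=e^{-(1+o(1))L}$. Given $Y_1=0$, the variable $Z_1$ is binomial with mean $(1+o(1))Z_0$. Therefore

$$P\left(Y_1=0,\ |x_1-L|\le\gamma L\right)\ge\pi_0e^{-(\alpha+o(1))L}.\tag{11}$$

We claim that, uniformly over these states at time $1$, the counts $Y_2,\dots,Y_{s+1}$ are all positive with probability tending to one.

Let $L_1=(1-2\gamma)L$. Let $\zeta$ be the first time $t\ge1$ at which $x_t<L_1$, or $Z_t>\gamma N/4$, or $Y_t>\gamma M$. Put $T=\min(\zeta,s+1)$. Since $\varepsilon\to0$, Hoeffding's inequality bounds the probability of the last two kinds of exit by $2e^{-cM}$ per step. They are negligible because $\log s=o(M)$.

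Now use $G$ from Lemma 2, with $y=a_N^2\kappa/4$, and note that $G(Z_t)=e^{-a_Nx_t/2}$. Before time $\zeta$ we have $\varepsilon Z_t\ge6$. Also $G(n)\le e^{-y/4}$ for $n>\varepsilon N/4$. So Lemma 2(a) gives, before time $\zeta$,

$$QG\le(1-\varepsilon/2)G+C\varepsilon e^{-y/8}.$$

Put $G_1=e^{-a_NL_1/2}$. Then $G(Z_1)=o(G_1)$. Moreover $se^{-y/8}=o(G_1)$, because $\log s+L=o(\kappa)$. Summing the drift inequality gives

$$E\,G(Z_T)+\frac\varepsilon2\,E\sum_{t=1}^{T-1}G(Z_t)=o(G_1).$$

The first term shows that $P(\zeta\le s+1)\to0$. For $t<\zeta$,

$$P(Y_{t+1}=0\mid\mathcal F_t)\le e^{-(1-\gamma)x_t}\le e^{-(1-\gamma)L_1}\,\frac{G(Z_t)}{G_1},$$

and the last ratio is at most one. The probability that $Y_{t+1}=0$ for some $1\le t<T$ is thus at most

$$e^{-(1-\gamma)L_1}\min(s,2/\varepsilon)\le Cs'\,e^{-(1-\gamma)(1-2\gamma)(1+5\gamma)\ell}\longrightarrow0 .$$

This proves the claim. With (11), it gives $C_D(s)\ge(s')^{-\alpha(1+5\gamma)-o(1)}$. Let $\gamma\to0$. ∎
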